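# Locally Private Incentive Design for Repeated Traffic Offload: Minimax Regret of Sealed Bids and Posted Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program that pays commuters to leave their cars at home deals with the same people every day, so a privacy loss that accumulates over time eventually protects no one. We determine how well such a program can perform when each passenger has one lifetime privacy budget $\epsilon\le1$ and does not trust the government. There are $N\ge2/\epsilon^2$ passengers with time-invariant, bounded convex costs over a fixed number $S$ of origin-destination pairs. Offload targets vary arbitrarily over $T$ periods, and payments are settled privately. Regret is measured per passenger and period against the first-best allocation. Up to factors polylogarithmic in $N$, the minimax regret of sealed (non-adaptive) bids is $(N\epsilon^2)^{-1/(S+1)}$ for every $T$. That of posted prices, with $2S+4$ time-shared prices per period, is $T^{-\min\{1,2/S\}}+(N\epsilon^2)^{-2/(S+3)}$. No interactive protocol improves the second term in the long run. For $S\ge2$ and long horizons, posted prices therefore beat sealed bids by a polynomial factor. Both designs are truthful, individually rational and polynomial-time, and each passenger releases at most one bit in total. The main tool is a tour of price space along which the response of every convex cost function has small variation. We also determine both rates for a trusted government under $(\epsilon,\delta)$-privacy, where the long-run gap disappears.

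## I. Introduction

Cities can relieve congestion by paying travelers to switch from private cars to public transport. The right payment depends on how inconvenient the switch is, and this reflects a traveler's routine, location and income. Niu and Clark [1] formulated the resulting privacy problem in two settings. Under two-way communication, passengers bid. Under one-way communication, the government posts prices and learns from the responses.

Three challenges remain. First, passengers return every day. The privacy parameter stated in [1] for posted prices grows linearly with the horizon. Second, the government is trusted with every bid and every response. Third, it is not known which form of communication is better. Bids appear more informative, since a bid can describe an entire cost function.

We address these challenges for $N$ passengers whose convex costs couple a fixed number $S$ of origin-destination (OD) pairs and do not change over time. The table gives the minimax regret per passenger and period, up to logarithmic factors, in the model of Section III.

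| | Two-way (sealed bids) | One-way (posted prices) |
|---|---|---|
| Untrusted government, local $\epsilon$-privacy | $(N\epsilon^2)^{-\frac1{S+1}}$ | $T^{-\min\{1,2/S\}}+(N\epsilon^2)^{-\frac2{S+3}}$ |
| Trusted government, $(\epsilon,\delta)$-privacy, $0<\delta\le\frac1{24N}$ | $\min\{\frac{\sqrt T}{N\epsilon},(N\epsilon)^{-\frac4{S+3}}\}$ | $T^{-\min\{1,2/S\}}+(N\epsilon)^{-\frac4{S+3}}$ |

Our contributions are as follows.

- We determine the minimax regret of locally private sealed bids. The lower bound holds for bids of any length, even for one period with a known target.
- We construct a tour through $O(h^{-S})$ prices that suffices to meet every target with regret $\tilde O(h^2)$. Every passenger's response has variation only $O(h^{1-S})$ along it. No smoothness or strict convexity is needed.
- We use the tour to obtain a truthful posted-price design that runs indefinitely on one bit per passenger. Its long-run regret is optimal, up to logarithms, among all locally private protocols, however interactive.
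- We determine both rates for a trusted government.

In particular, long-run regret $\alpha$ with an untrusted government takes about $\epsilon^{-2}\alpha^{-(S+1)}$ passengers with sealed bids and $\epsilon^{-2}\alpha^{-(S+3)/2}$ with posted prices. The cause is adaptivity. A sealed bid must be randomized before anyone knows which prices will matter.

Section II reviews related work and Section III gives the model. Sections IV and V treat the two settings under local privacy. Section VI treats a trusted government, and Section VII concludes.

## II. Related Work

Private mechanism design began with the exponential mechanism [2], which was made exactly truthful in [3]. Allocation under joint differential privacy [4] is studied in [5]–[7]. These works clear one market, and repeating them gives bounds that grow with the horizon. Ullman [8] answers many convex minimization queries with a trusted curator. His method rests on private multiplicative weights, which has no analogue in the local model [9]. Learning welfare-maximizing prices from responses, without privacy, is studied in [10]. We are not aware of earlier horizon-independent minimax rates for locally private allocation.

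Interaction is known to help in the local model for learning [11], [12] and for estimating quadratic functionals [13]. Smith, Thakurta and Upadhyay [14] obtained the exponent $1/(S+1)$ as an upper bound for non-interactive convex optimization, by reducing to problems on lines. Our sealed-bid design adapts their idea, and the new part of Section IV is the matching lower bound. Non-interactive query release is characterized in [15]. Such bounds do not directly apply here, because each passenger may use its own type when acting on the government's announcement.

Several tools are borrowed. Approximating a convex body with $O(\alpha^{-S/2})$ pieces goes back to Dudley [16], and coverings adapted to the body are developed in [17]. Our tour is an analogue, for gradients of convex functions, of the low-crossing paths of Chazelle and Welzl [18]. Related geometry was used for private halfspace counting in [19]. We also use dyadic counters [20], [21], one-bit reports [22], random-sampling pricing [23], and self-concordance of log-Laplace transforms [24]. The information bounds follow ideas in [25], [26], and Section VI uses fingerprinting [27], [28].

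## III. Problem Formulation

Throughout, $S$ is fixed, $0<\epsilon\le1$ and $N\epsilon^2\ge2$. Positive constants $c,c_0,c_1,K$ and those in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $S$. A tilde hides powers of $\ln N$, and of $\ln(1/\delta)$ in Section VI. It hides no dependence on $T$. The Euclidean norm is $|\cdot|$.

### A. Problem Overview

The *type* of passenger $i$ consists of a compact convex set $X_i\subseteq[0,1]^S$ of feasible offloads, with $0\in X_i$, and a continuous convex cost $C_i:X_i\to[0,1]$ with $C_i(0)=0$. The *null type* has $X_i=\{0\}$. In [1] each passenger serves one OD pair, so the market splits into markets with $S=1$. We allow substitution among OD pairs.

Targets $Q_1,\dots,Q_T\in\mathbb R^S_{\ge0}$ are fixed in advance and revealed one per period. Following [1], with the deficit penalty normalized to one, offloads $q_{i,t}\in X_i$ incur the social cost
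$$\Lambda_t=\sum_iC_i(q_{i,t})+\sum_s\Big[Q_{s,t}-\sum_iq_{i,s,t}\Big]^+ .$$
Let $\Lambda_t^*$ be its minimum over all offloads. The *regret of period $t$* is $\Lambda_t-\Lambda_t^*\in[0,(S+1)N]$. We study the worst case, over types and targets, of
$$\bar R(T)=\frac1{NT}\sum_{t=1}^T\mathbb E[\Lambda_t-\Lambda_t^*].$$
This benchmark is stronger than the best fixed price used in [1].

At a price vector $p$, passenger $i$ has surplus $u_i(p)=\max_{q\in X_i}\{p\cdot q-C_i(q)\}$. Its *response* $q_i(p)$ is a maximizer, chosen by a fixed rule that we regard as part of its type. The function $u_i$ is convex, $u_i(0)=0$, and $q_i(p)\in\partial u_i(p)\subseteq[0,1]^S$. Define
$$F=\frac1N\sum_iu_i,\qquad q=\frac1N\sum_iq_i,\qquad D(p',p)=F(p')-F(p)-q(p)\cdot(p'-p).$$
Then $0\le D(p',p)\le\|p'-p\|_1$.

A *schedule* is a list of prices $p_j\in[-1,2]^S$ with weights $\theta_j\ge0$ summing to one. Price $p_j$ is in force for a fraction $\theta_j$ of the period, and a negative price is a charge. The passenger supplies $\sum_j\theta_jq_i(p_j)$ and incurs the cost $\sum_j\theta_jC_i(q_i(p_j))$, which is what we count in $\Lambda_t$. By convexity, lower bounds for offloads also apply to schedules.

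A design is *truthful* if, when the others follow it, no deviation in what a passenger sends or supplies raises its expected utility in any period. This covers arbitrarily patient passengers. Every schedule is *individually rational*, since $u_i\ge0$.

### B. Case 1: Two-way Communication

Passengers submit *sealed bids*. A bid is a randomized message of any length. It may depend on the passenger's type, the targets and public coins, but not on anything derived from other bids. Bids submitted in different periods can be concatenated, so we treat them as one.

The government then makes announcements. Each passenger determines its offloads from these announcements and its own information, by a rule that the design specifies.

### C. Case 2: One-way Communication

At the start of each period, the government posts at most $2S+4$ price vectors and assigns each passenger a schedule over them. Passengers do not report costs. A meter held by each passenger records its responses. An untrusted government learns only the randomized readings that the meters release.

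### D. Notion of Privacy

Both cases are *protocols*: each message from a passenger depends only on its type, its private coins and the public history. The transcript $Y$ consists of the government's coins and all passenger messages, and is a finite bit string. Individual offloads and payments are settled privately and are not part of $Y$.

**Definition 1** (Local privacy [11]). A protocol is *$\epsilon$-locally private* if changing one passenger's type changes $\Pr(Y=y)$ by a factor of at most $e^\epsilon$, for every $y$.

The guarantee covers all $T$ periods together. The likelihood of $Y$ is a product of one factor per passenger. Hence independent types remain independent given $Y$. Moreover, the density of a passenger's posterior with respect to its prior varies by a factor of at most $e^\epsilon$. In particular, this density is within $2\epsilon$ of one.

## IV. Solution for Two-way Communication Setting

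### A. Solution Approach

Both of our designs publish a table once and read all later schedules from it. A *table* is a finite set $\mathcal P\subset[-1,2]^S$ with estimates $\hat q(p)$ and $\hat F(p)$ for $p\in\mathcal P$. It is *$\gamma$-accurate* if all these estimates have coordinatewise error at most $\gamma$, and every $p'\in[0,1]^S$ has $D(p',p)\le\gamma$ for some $p\in\mathcal P$.

Given a target $Q$, choose a basic optimal solution of the following linear program over probability vectors $\theta$:
$$\min_\theta\ \sum_{p\in\mathcal P}\theta_p\big(p\cdot\hat q(p)-\hat F(p)\big)+\sum_s\Big[\frac{Q_s}N-\sum_{p\in\mathcal P}\theta_p\hat q_s(p)\Big]^+.\tag{1}$$

**Lemma 1.** The schedule (1) uses at most $S+1$ prices. If the table is $\gamma$-accurate, then for every $Q$, offering this schedule to all passengers has regret $O(N\gamma)$.

*Proof.* With one deficit variable per OD pair, (1) has $S+1$ constraints besides nonnegativity. This gives the first claim.

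The average cost incurred at price $p$ is $p\cdot q(p)-F(p)$. So the objective is within $O(\gamma)$ of the true social cost of $\theta$ per passenger. Write $\sum_s[w_s]^+=\max_{p'\in[0,1]^S}p'\cdot w$. By the minimax theorem, the least true cost per passenger of a schedule on $\mathcal P$ is
$$\max_{p'\in[0,1]^S}\Big\{\frac{p'\cdot Q}N-F(p')+\min_{p\in\mathcal P}D(p',p)\Big\}.$$
Every allocation has social cost at least $p'\cdot Q-NF(p')$. Hence this value is at most $\Lambda^*/N+\gamma$. ∎

We next describe how estimates are collected. Fix a set $\Gamma$ of $N^{O(1)}$ prices. A group of $n$ passengers is *representative* if its averages of $q_i(p)$ and $C_i(q_i(p))$ are within $K\sqrt{\ln N/n}$ of the population averages for every $p\in\Gamma$. By Hoeffding's inequality for sampling without replacement [29], a uniformly random group is representative with probability at least $1-N^{-3}$.

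Suppose two schedules on $\Gamma$ each have regret at most $r$ when offered to everyone. Offer them instead to two representative halves of the population. By convexity of the penalty, the resulting regret is at most
$$r+O(\sqrt{N\ln N}).\tag{2}$$

A *query of norm $B\ge1$* assigns each passenger a vector $a_i$ of dimension $N^{O(1)}$, with $|a_i|\le B$ for every type. Each coordinate is a public linear combination of the responses $q_{i,s}(p)$, $p\in\Gamma$, with coefficients of total magnitude $O(1)$.

**Lemma 2.** A representative group of size $n$ can answer a query with one $\epsilon$-private bit per member. With probability at least $1-N^{-3}$, every coordinate of $\frac1N\sum_ia_i$ is then estimated within $O(B\ln N/(\epsilon\sqrt n))$.

*Proof.* Let $B'=2B\sqrt{\ln N}$. Give member $i$ a fresh public vector $\xi_i$ of uniform signs. The member clips $\xi_i\cdot a_i/B'$ to $z_i\in[-1,1]$ and sends a sign $y_i$ with mean $\epsilon z_i/3$. This is private because $(1+\epsilon/3)/(1-\epsilon/3)\le e^\epsilon$.

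The estimate is $\frac{3B'}{\epsilon n}\sum_iy_i\xi_i$. Without clipping, its mean would be the group average of $a_i$. Clipping has probability at most $2/N^2$, so by Cauchy–Schwarz it biases each coordinate by at most $\sqrt2B/N$. Hoeffding's inequality and representativeness give the claim. ∎

The *dyadic encoding* of a sequence $y_1,\dots,y_m$, with $y_0=0$, lists all differences $y_{(a+1)2^b}-y_{a2^b}$ whose indices are in range. Each $y_a$ is a sum of at most $1+\log_2m$ entries. The $\ell_1$ norm of the encoding is at most $(1+\log_2m)\sum_a\|y_a-y_{a-1}\|_1$.

> **Algorithm 1: Sealed bids**
>
> 1. Let $h$ be the largest power of $1/2$ not exceeding $(N\epsilon^2)^{-1/(S+1)}$. Let $\Gamma$ be the grid of mesh $h$ in $[0,1]^S$. Split the passengers into two random halves.
> 2. For each $s$ and each grid line parallel to axis $s$, passenger $i$ dyadically encodes $q_{i,s}$ along the line. It concatenates these encodings into $a_i$ and bids the bit of Lemma 2.
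> 3. From each half, decode $\hat q$ on $\Gamma$. Let $\hat F(p)$ be the left Riemann sum of $\hat q$ along the path from $0$ to $p$ that raises the coordinates one after another.
> 4. In each period, offer each half the schedule (1) computed from the other half's table.

**Theorem 1.** Algorithm 1 is $\epsilon$-locally private, truthful and individually rational. It takes time polynomial in $N$ per period, and $\bar R(T)=\tilde O\big((N\epsilon^2)^{-1/(S+1)}\big)$ for every $T$.

*Proof.* Each passenger sends one private bit, and that bit never affects its own schedules. This gives privacy and truthfulness. The grid has polynomial size.

The coordinate $q_{i,s}$ is nondecreasing along axis $s$, so its variation on each line is at most one. There are $O(h^{1-S})$ lines, and therefore $|a_i|^2\le\|a_i\|_1=\tilde O(h^{1-S})$. By Lemma 2, $\hat q$ has error $\tilde O(h^{(1-S)/2}/\sqrt{N\epsilon^2})=\tilde O(h)$. Monotonicity bounds the additional Riemann-sum error by $Sh$. Both tables are thus $\tilde O(h)$-accurate. Lemma 1 and (2) give the bound, and the failure events contribute $O(1/N)$. ∎

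### B. Matching Lower Bound

Suppose some best responses to a price $p^\star\in[0,1]^S$ sum to $Q$. Then $\Lambda^*=p^\star\cdot Q-NF(p^\star)$. With $w=Q-\sum_iq_i$, the regret of offloads $q_1,\dots,q_N$ equals
$$\sum_i\big\{u_i(p^\star)-p^\star\cdot q_i+C_i(q_i)\big\}+\sum_s\big([w_s]^+-p^\star_sw_s\big).\tag{3}$$
If $p^\star\in[c,1-c]^S$, the second sum is at least $c\|w\|_1$.

Our hard instances have $n$ *active* passengers, $n$ *flexible* passengers who are indifferent at $p^\star$, and null types otherwise. In each instance, (3) will give
$$\text{regret}\ \ge\ c_0\Big(\eta\sum_{i\le n}|x_i-\beta_i|+\Big|\sum_{i\le N}x_i-n\Big|\Big).\tag{4}$$
Here $0<\eta\le1/8$, and $x_i\in[0,1]$ is a linear function of passenger $i$'s offload. The bit $\beta_i\in\{0,1\}$ is determined by the type of active passenger $i$.

The next lemma shows that an undetected shift in the population causes regret, whatever rule the passengers follow. Let $P_0$ be a distribution of types. Let $\zeta$ be a function of the type with $|\zeta|\le1$ and mean zero under $P_0$, and define $dP_\pm=(1\pm\eta\zeta)\,dP_0$. Draw the active types independently from $P_0$, $P_+$ or $P_-$, keeping the other types fixed. Call the resulting expected regrets of a given period $r_0$, $r_+$ and $r_-$. Define
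$$\hat\zeta_i=\mathbb E_0[\zeta_i\mid Y],\qquad I=\sum_{i\le n}\mathbb E_0\hat\zeta_i^2,\qquad V=\sum_{i\le n}\mathbb E_0\operatorname{Cov}_0(\beta_i,\zeta_i\mid Y).$$

**Lemma 3.** If (4) holds, then every protocol satisfies
$$r_++r_-+4r_0\ \ge\ 2c_0\eta\big(V-n\eta\sqrt{2I}-2n\eta^2\big).$$

*Proof.* Let $M_0$ and $M_\pm$ be the laws of $Y$. Conditional independence gives $M_\pm=M_0\prod_i(1\pm\eta\hat\zeta_i)$. Therefore
$$M_0\Big(1-\eta^2\sum_i\hat\zeta_i^2\Big)\le\sqrt{M_+M_-}\le M_0 .$$
The Hellinger affinity of $M_+$ and $M_-$ is thus at least $1-\eta^2I$, so their total variation distance is at most $\eta\sqrt{2I}$. It follows that $\nu=\min\{M_+,M_-\}$ satisfies $\nu\le M_0$ and has mass at least $1-\eta\sqrt{2I}$.

Let $\bar x_i$ be the expectation of $x_i$ given $Y$ and the type of $i$. This function does not depend on the prior. Under $P_\pm$, the posterior of active passenger $i$ has density $(1\pm\eta\zeta_i)/(1\pm\eta\hat\zeta_i)$ with respect to its posterior under $P_0$. So the functions $m_\pm(Y)=\mathbb E_\pm[\sum_{i\le N}x_i\mid Y]$ satisfy
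$$m_+-m_-=\sum_{i\le n}\frac{2\eta\operatorname{Cov}_0(\bar x_i,\zeta_i\mid Y)}{1-\eta^2\hat\zeta_i^2}\ \ge\ 2\eta\sum_{i\le n}\operatorname{Cov}_0(\bar x_i,\zeta_i\mid Y)-4n\eta^3.$$
Each covariance has magnitude at most one. It is also at least $\operatorname{Cov}_0(\beta_i,\zeta_i\mid Y)-2\mathbb E_0[|x_i-\beta_i|\mid Y]$. Integrating against $\nu$ and using (4),
$$\int(m_+-m_-)\,d\nu\ \ge\ 2\eta\big(V-n\eta\sqrt{2I}-2n\eta^2\big)-4r_0/c_0 .$$
The left side is at most $\mathbb E_+|m_+-n|+\mathbb E_-|m_--n|$. By (4) and Jensen's inequality, this is at most $(r_++r_-)/c_0$. ∎

**Theorem 2.** Every $\epsilon$-locally private sealed-bid design has worst-case regret $\bar R(T)=\Omega\big((N\epsilon^2)^{-1/(S+1)}\big)$. This holds for every $T$, even with a constant target known in advance.

*Proof.* The case $S=1$ is contained in Theorem 5 below, whose proof then uses a single target. Let $S\ge2$, $n=\lfloor N/2\rfloor$ and $\eta=c_1(N\epsilon^2)^{-1/(S+1)}$, with $c_1$ small.

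*The instance.* Draw $p^\star$ uniformly from $[\frac1{4S},\frac1{2S}]^S$. Flexible passengers have $X_i=[0,1]^S$ and $C_i(q)=p^\star\cdot q$. An active passenger of type $(v,\tau)\in[0,1]^{S-1}\times[0,1]$ can supply $x(1,v)$ at cost $x\tau$, for $0\le x\le1$. Under $P_0$, the vector $v$ is uniform and
$$\tau=p^\star\cdot(1,v)-\eta(2J-1),$$
where $J$ is an independent Binomial$(S,1/2)$ variable. For small $c_1$ we have $\tau\in[0,1]$.

The target is $n(1,\dots,1)$. The flexible passengers can make up any remainder, so $p^\star$ clears the market. Hence (4) holds, with $x_i$ the first coordinate of the offload and $\beta=\mathbf 1\{J\ge1\}$. Take $\zeta=(-1)^{J+1}$. Then $\mathbb E_0\zeta=0$ and $\mathbb E_0\beta\zeta=2^{-S}$.

*The information in one bid.* Since bids are sealed, $\hat\zeta_i$ depends only on the public coins and the bid of $i$. Fix the coins and a bid, and let $k_0$ be the probability of that bid under the null type. Under type $(v,\tau)$ its probability is $k_0(1+f(v,\tau))$, where $|f|\le2\epsilon$ and $1+f\ge1/e$. Extend $f$ by zero outside $[0,1]^S$.

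This bid contributes $k_0(\mathbb E_0\zeta f)^2/\mathbb E_0(1+f)\le e\,k_0\,G(p^\star)^2$ to $\mathbb E_0\hat\zeta_i^2$, where
$$G(p)=\int g\big(v,p\cdot(1,v)\big)\,dv,\qquad g(v,\tau)=\mathbb E_J\big[(-1)^{J+1}f(v,\tau-\eta(2J-1))\big].$$
Write $p=(p_1,p')$. Let $\mathcal F$ denote the unitary Fourier transform in $\tau$ or in $p_1$. Then
$$|\mathcal Fg(v,\omega)|=|\sin\eta\omega|^S\,|\mathcal Ff(v,\omega)|,\qquad \mathcal FG(\omega,p')=\int\mathcal Fg(v,\omega)\,e^{\mathrm i\omega p'\cdot v}\,dv.$$
Apply Plancherel's theorem in $p_1$ and then in $p'$. Since $|\sin\eta\omega|^{2S}\le|\eta\omega|^{S-1}$,
$$\int_{\mathbb R^S}G^2=\iint\Big(\frac{2\pi}{|\omega|}\Big)^{S-1}|\mathcal Fg|^2\,dv\,d\omega\le(2\pi\eta)^{S-1}\|f\|_2^2=O(\epsilon^2\eta^{S-1}).$$
Summing over bids and passengers, and averaging over the coins, gives $\mathbb E_{p^\star}I=O(n\epsilon^2\eta^{S-1})$.

*Conclusion.* We have $\eta^2\,\mathbb E_{p^\star}I=O(c_1^{S+1})$. The law of total covariance gives $V\ge n2^{-S}-\sqrt{nI}$. Since $S\ge2$, it follows that $\mathbb E_{p^\star}V\ge n2^{-S-1}$ for small $c_1$. Averaging Lemma 3 over $p^\star$ gives $\mathbb E_{p^\star}[r_++r_-+4r_0]=\Omega(n\eta)$ in every period. Thus some population has $\bar R(T)=\Omega(\eta)$. ∎

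## V. Solution for One-way Communication Setting

Algorithm 1 uses a fine grid everywhere because it cannot know where $F$ bends sharply. We now adapt the prices to $F$. We first construct the tour, then the private design, and then the lower bounds.

### A. A Price Tour with Small Variation

Fix an integer $L\ge1$, and let $\kappa=1/400$. For $0\le\ell\le L$, define
$$h_\ell=2^{-\ell},\qquad P_\ell=[-h_\ell,1+h_\ell]^S,\qquad\gamma_\ell=8SLh_\ell^2.$$
Fix a level $\ell\ge1$ and write $h=h_\ell$. Let $f$ be any bounded function on $P_{\ell-1}$. It will be the current public estimate of $F$. Define
$$H(z)=\sup_{p\in P_{\ell-1}}\{p\cdot z-f(p)\},\qquad\Psi(p)=\frac{|p|^2}2+h^2\ln\int_{[0,1]^S}e^{(p\cdot z-H(z))/h^2}dz.$$
The associated local norms and ellipsoids are
$$\|v\|_p=h^{-1}\sqrt{v^\top\nabla^2\Psi(p)\,v},\qquad\mathcal E(p,r)=\{p':\|p'-p\|_p\le r\}.$$

Let $Z$ have density proportional to the integrand. This density is log-concave, since $H$ is convex. We have $\nabla\Psi(p)=p+\mathbb EZ$ and $\nabla^2\Psi(p)=\mathrm{Id}+h^{-2}\operatorname{Cov}Z$. Hence
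$$|v|/h\le\|v\|_p\le K|v|/h^2.\tag{5}$$

A centered log-concave real variable $X$ satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ [24, Lemma 2]. Applied to $X=v\cdot(Z-\mathbb EZ)/h^2$, this shows that $\Psi/h^2$ is self-concordant on $\mathbb R^S$. With $r=\|p'-p\|_p$, the standard inequalities for such functions [30, Theorems 4.1.6 and 4.1.7] give
$$(1-r)\|v\|_p\le\|v\|_{p'}\le\frac{\|v\|_p}{1-r}\qquad\text{if }r<1,\tag{6}$$
$$\big(\nabla\Psi(p')-\nabla\Psi(p)\big)\cdot(p'-p)\ge\frac{h^2r^2}{1+r}.\tag{7}$$

A *net* is a finite list of nodes $p_j\in P_\ell$ such that the ellipsoids $\mathcal E(p_j,\kappa)$ cover $P_\ell$ and $\|p_k-p_j\|_{p_j}>\kappa/4$ for $j<k$. To construct one, scan a fixed grid of mesh $ch^2$. Keep a point $p$ if $\|p-p_j\|_{p_j}>\kappa/2$ for all earlier nodes. By (5), this gives a net for small $c$, even if the norms are evaluated with ten percent error.

**Theorem 3.** For every $f$, a net has $O(h^{-S})$ nodes. There is a tour $p^{(1)},\dots,p^{(m)}$ through all nodes, with $m=O(h^{-S})$ and depending only on $f$ and the net, such that every type satisfies
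$$\sum_{a<m}\big\|q_i(p^{(a+1)})-q_i(p^{(a)})\big\|_1=O(h^{1-S}).$$

*Proof. Step 1: bounded overlap.* Suppose $p$ lies in $\mathcal E(p_j,6\kappa)$ for several $j$. By (6), these nodes lie within $7\kappa$ of $p$ and at least $\kappa/5$ from each other, all in the single norm $\|\cdot\|_p$. Comparing volumes shows that there are $O(1)$ of them.

*Step 2: a packing inequality.* Let $u$ be the surplus function of any type, and put $W=\Psi+u$. Since $W$ is strongly convex, $\varphi=(\partial W)^{-1}$ is single-valued on $\mathbb R^S$. Suppose $|z'-z|\le\kappa h$. Let $p=\varphi(z)$, $p'=\varphi(z')$ and $r=\|p'-p\|_p$. Monotonicity of $\partial u$, (7) and (5) give
$$\frac{h^2r^2}{1+r}\le(z'-z)\cdot(p'-p)\le\kappa h^2r,\qquad\text{so}\qquad r\le2\kappa.\tag{8}$$

Let $A_j(u)=\partial W(\mathcal E(p_j,3\kappa))$. This set is compact and connected, because $\partial W$ is upper semicontinuous with nonempty compact convex values. Let $A_j^+$ be its Euclidean $\kappa h$-neighborhood.

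By (8) and (6), $\varphi$ maps $A_j^+$ into $\mathcal E(p_j,6\kappa)$. By Step 1, each point of $\mathbb R^S$ therefore lies in $O(1)$ of the sets $A_j^+$. These sets all lie in a fixed bounded box, because $\partial W(p)\subseteq p+[0,2]^S$. Their total volume is thus $O(1)$.

Consider a segment joining two farthest points of $A_j(u)$. By connectedness, every hyperplane that crosses this segment orthogonally meets $A_j(u)$. It therefore meets $A_j^+$ in a set containing an $(S-1)$-dimensional ball of radius $\kappa h$. The set $A_j^+$ also contains a full ball of that radius. So its volume is $\Omega\big(h^{S-1}(h+\operatorname{diam}A_j(u))\big)$, and
$$\sum_j\big(h+\operatorname{diam}A_j(u)\big)=O(h^{1-S}).\tag{9}$$
In particular, there are $O(h^{-S})$ nodes.

*Step 3: the tour.* Join two nodes if their ellipsoids of radius $\kappa$ intersect. These closed sets cover the connected set $P_\ell$, so the graph is connected. By (6), every neighbor of $p_j$ lies in $\mathcal E(p_j,3\kappa)$.

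Traverse a spanning tree depth-first, using each edge twice, and charge each edge to its child endpoint $p_j$. For $p\in\mathcal E(p_j,3\kappa)$ we have $\nabla\Psi(p)+q_i(p)\in A_j(u_i)$ and $\nabla\Psi(p)\in A_j(0)$. So the change in $q_i$ across the edge has length at most $\operatorname{diam}A_j(u_i)+\operatorname{diam}A_j(0)$. Summing with (9) completes the proof. ∎

Theorem 3 assumes no relation between $f$ and the passenger. When $f$ is close to $F$, the nodes also approximate $F$ well.

**Lemma 4.** Suppose $|f-F|\le4\gamma_\ell$ on $P_{\ell-1}$. Then $D(p+v,p)\le\gamma_\ell/4$ whenever $p\in P_\ell$ and $\|v\|_p\le2\kappa$.

*Proof.* Let $p\in P_{\ell-1}$. The maximum of $p\cdot z-H(z)$ over $z\in[0,1]^S$ is at most $f(p)\le F(p)+4\gamma_\ell$. Taking $z=q(p)$ shows that it is at least $F(p)-4\gamma_\ell$.

The maximized function is $3$-Lipschitz in $\|\cdot\|_1$. Integrating over a subcube of side $h^2$ that contains a maximizer shows that $\Psi(p)-|p|^2/2$ is below the maximum by at most $Sh^2(3+2\ln(1/h))\le\gamma_\ell$. It never exceeds the maximum. Therefore
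$$\big|\Psi(p)-|p|^2/2-F(p)\big|\le5\gamma_\ell\qquad\text{on }P_{\ell-1}.$$

Now let $p\in P_\ell$ and $w=v/(4\kappa)$. Then $\|w\|_p\le1/2$, and $p\pm w\in P_{\ell-1}$ by (5). By (6), $\Psi(p+w)+\Psi(p-w)-2\Psi(p)\le h^2$. Hence
$$D(p+w,p)\le F(p+w)+F(p-w)-2F(p)\le h^2+20\gamma_\ell\le21\gamma_\ell.$$
Convexity gives $D(p+v,p)\le84\kappa\gamma_\ell\le\gamma_\ell/4$. ∎

### B. Incentive Design with Privacy Guarantees

We now build a table level by level. Costs are never observed, so $F$ is recovered by integrating responses. An *oracle with noise $\sigma$* answers each query of norm $B$ with coordinatewise error at most $\sigma B$.

> **Algorithm 2: Table($L$)**
>
> Level $0$ has the single node $0$, with $\hat F(0)=0$ and $f_0=0$. For $\ell=1,\dots,L$:
>
> 1. Construct a net of $P_\ell$ and its tour from $f_{\ell-1}$.
> 2. Give each node $p$ a parent $p^-$. For $\ell=1$, this is $0$. Otherwise it is a node of level $\ell-1$ whose radius-$\kappa$ ellipsoid, from that level, contains $p$.
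> 3. With $v=p-p^-$ and $n_\ell=L4^{L-\ell+1}$, define $\rho_i(p)=\frac1{n_\ell}\sum_{a=0}^{n_\ell-1}q_i\big(p^-+\frac a{n_\ell}v\big)\cdot v$.
> 4. Query the vector consisting of all $\rho_i(p)$ and the dyadic encoding of $q_i$ along the tour.
> 5. Decode $\hat q(p)$ and $\hat\rho(p)$ at this level's nodes. Set $\hat F(p)=\hat F(p^-)+\hat\rho(p)$ and $f_\ell(p')=\max_p\{\hat F(p)+\hat q(p)\cdot(p'-p)\}$.
>
> Return the nodes of level $L$ with their estimates.

**Lemma 5.** Whatever answers it receives, Algorithm 2 makes $L$ queries of norm $B=O(\sqrt L\,2^{L(S-1)/2})$. They involve $O(L^22^{L\max\{S,2\}})$ prices, from a set of size $2^{O(L)}$ fixed in advance. For a suitable constant $K$, the table is $\gamma_L$-accurate whenever the oracle has noise $\sigma$ and
$$KL^{3/2}\,2^{L(S+3)/2}\,\sigma\le1.\tag{10}$$

*Proof.* At level $\ell$ there are $O(h_\ell^{-S})$ entries $\rho_i(p)$, each of size $O(h_\ell)$. The dyadic entries have size at most one, and by Theorem 3 their total size is $O(Lh_\ell^{1-S})$. This gives $B$. The number of prices is $\sum_\ell O(2^{\ell S}n_\ell)$. Each is determined by a level, two grid points and an index $a$.

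We prove by induction that $|f_\ell-F|\le\gamma_\ell$ on $P_\ell$. For $\ell=0$ this follows from $|F|\le2S$. Suppose it holds below level $\ell$. Since $\gamma_{j-1}=4\gamma_j$, Lemma 4 applies at every level $1\le j\le\ell$.

Consider an edge from $p^-$ to a node $p$ of level $j\le\ell$. The function $t\mapsto q(p^-+tv)\cdot v$ is nondecreasing, and its integral over $[0,1]$ is $F(p)-F(p^-)$. For $j\ge2$, convexity and Lemma 4 bound its total increase:
$$\big(q(p)-q(p^-)\big)\cdot v\le D(p^-+2v,p^-)\le\gamma_{j-1}/4=\gamma_j.$$
For $j=1$, the increase is at most $\|v\|_1\le\gamma_1$. So the population average of $\rho_i(p)$ is within $\gamma_j/n_j=\gamma_L/(4L)$ of $F(p)-F(p^-)$.

Each estimate sums $O(L)$ oracle answers. By (10), their combined error is at most $h_L^2$. Thus $\hat q$ has error at most $h_L^2$, and $\hat F$ has error at most $\gamma_L/4+h_L^2$. By Lemma 4, the exact tangent planes at the nodes approximate $F$ on $P_\ell$ within $\gamma_\ell/4$. Hence
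$$|f_\ell-F|\le\gamma_\ell/4+\gamma_L/4+(2S+1)h_L^2\le\gamma_\ell.$$
The same estimates at level $L$ show that the table is $\gamma_L$-accurate. ∎

Let $\sigma=K\ln^2N/\sqrt{N\epsilon^2}$ with $K$ large, and let $L^*$ be the largest $L$ satisfying (10). Then $L^*\le\log_2N$. If no such $L$ exists, the government posts price zero throughout, and the regret bound below holds trivially.

> **Algorithm 3: Posted prices**
>
> 1. Split the passengers into two random halves, and each half into $\lceil\log_2N\rceil^2$ random groups of nearly equal size.
> 2. For $L=1,\dots,L^*$, run a phase of fixed length $O(L^22^{L\max\{S,2\}})$ in which each half separately executes Table($L$).
> 3. Assign each query to an unused group of that half. Offer the group the query's prices, one per period, each with weight $4^{-L}$. Its meters then release the bits of Lemma 2.
> 4. In every period, give all remaining weight to the schedule (1) from the *other* half's table of the last completed phase. Use price zero until a table exists.

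**Theorem 4.** Algorithm 3 is $\epsilon$-locally private, truthful and individually rational. Each passenger releases at most one bit, and the computation per period is polynomial in $N$. For every $T$,
$$\bar R(T)=\tilde O\Big(T^{-\min\{1,2/S\}}+(N\epsilon^2)^{-2/(S+3)}\Big).$$

*Proof.* At most $2(S+1)+2$ prices are posted per period. Each passenger answers at most one query, which gives privacy.

A passenger's schedules depend only on the targets, the public coins, the bits of the other half, and the bits of earlier groups in its own half. When the others follow the design, none of these depends on the passenger's behavior. Responding optimally to each price therefore maximizes its utility in every period.

All grids have polynomial size, and evaluating $H$ is a linear program. The integrand defining $\Psi$ has log-Lipschitz constant $O(h^{-2})$. Riemann sums of mesh $ch^4$ therefore give $\operatorname{Cov}Z$ to within a small multiple of $h^2$, and the local norms to within ten percent. So the computation is polynomial.

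By Lemma 5, all possible prices lie in a fixed set $\Gamma$ of size $N^{O(1)}$. With probability $1-O(1/N)$, both halves and all groups are representative and every application of Lemma 2 succeeds. Groups have size $\Omega(N/\ln^2N)$, so the oracle then has noise $\sigma$. On this event, every table of phase $L$ is $\gamma_L$-accurate for the whole population.

By Lemma 1 and (2), the regret per passenger in a period of phase $L$ is $\tilde O(4^{-L}+N^{-1/2})$. This includes the weight given to query prices. A period $t$ in phase $L$ satisfies $t=O(L^22^{L\max\{S,2\}})$, so $4^{-L}=\tilde O(t^{-\min\{1,2/S\}})$. The phases last $N^{O(1)}$ periods in total, so these terms sum to $\tilde O(T^{1-\min\{1,2/S\}})$.

After the last phase, the regret per passenger is $\tilde O(4^{-L^*}+N^{-1/2})$. By maximality of $L^*$, we have $4^{-L^*}=\tilde O(\sigma^{4/(S+3)})$. Finally, $N^{-1/2}\le(N\epsilon^2)^{-2/(S+3)}$. ∎

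### C. Matching Lower Bounds

We first embed many independent markets in one population. For $0<\eta\le1/8$, a packing of the sphere gives $k(\eta)=\lceil c\,\eta^{-(S-1)/2}\rceil$ unit vectors $e_j$, with all coordinates at least $1/(2\sqrt S)$ and with $e_j\cdot e_l\le1-4\eta$ for $j\ne l$. Keep $k=\min\{T,k(\eta)\}$ of them. For $b\in\{-1,0,1\}^k$, define the type
$$X=\{q\ge0:|q|\le1\},\qquad C_b(q)=\max_j\big(\tfrac12-\eta b_j\big)\,e_j\cdot q.\tag{11}$$
Since $(\frac12+\eta)(1-4\eta)\le\frac12-\eta$, we have $C_b(xe_j)=(\frac12-\eta b_j)x$.

Active passengers have $b\in\{\pm1\}^k$, and flexible passengers have $b=0$. The targets cycle through $ne_1,\dots,ne_k$. Complete cycles cover at least half of the periods.

At price $e_j/2$, an offload with $e_j\cdot q=x$ earns utility at most $\eta b_jx$, with equality for $q=xe_j$. This price therefore clears the target $ne_j$. By (3), inequality (4) holds with $x_i=e_j\cdot q_i$ and $\beta_i=(1+b_{ij})/2$.

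**Theorem 5.** Every $\epsilon$-locally private protocol, with arbitrary interaction and with all targets known in advance, has worst-case regret
$$\bar R(T)=\Omega\Big(\min\Big\{\sqrt{T/(N\epsilon^2)},\ (N\epsilon^2)^{-2/(S+3)}\Big\}\Big).$$

*Proof.* Let $n=\lfloor N/2\rfloor$, and let $\eta$ be $c_1$ times the stated minimum. Then $\eta^2n\epsilon^2/k=O(c_1^2)$. Draw $\omega$ uniformly from $\{-1,0,1\}^k$. Given $\omega$, draw the active bits $b_{ij}$ independently with means $\eta\omega_j$.

Fix a period with target $ne_j$, and condition on the coordinates of $\omega$ other than $j$. The three values of $\omega_j$ give the three distributions of Lemma 3, with $\zeta=b_j$. When $\omega_j=0$, the posterior odds of $b_{ij}$ lie in $[e^{-1},e]$. So $|\hat\zeta_i|\le1/2$, and
$$V=\tfrac12\sum_i\mathbb E_0(1-\hat\zeta_i^2)\ge3n/8.$$

For fixed $\omega$, the functions $b_{ij}$ with $\omega_j=0$ are centered and orthonormal under the prior of passenger $i$. Its posterior density is within $2\epsilon$ of one. Bessel's inequality gives
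$$\sum_{j:\,\omega_j=0}\mathbb E[b_{ij}\mid Y,\omega]^2\le4\epsilon^2.$$
Since $\Pr(\omega_j=0)=1/3$, the average of $I$ over $j$ and the other coordinates of $\omega$ is at most $12n\epsilon^2/k$. By Lemma 3, the expected regret per period in each complete cycle is at least
$$c\,n\eta\Big(\tfrac38-\eta\sqrt{24n\epsilon^2/k}-2\eta^2\Big).$$
This is $\Omega(N\eta)$ for small $c_1$. ∎

The other term in Theorem 4 is the cost of learning from prices.

**Proposition 1.** Every one-way design has worst-case regret $\bar R(T)=\Omega(T^{-\min\{1,2/S\}})$, even if it sees all responses and provides no privacy.

*Proof.* Tile $[\frac14,\frac34]^S$ with at least $2(2S+4)T$ cubes of side $h=\Theta(T^{-1/S})$. Fix a smooth function $\phi$ supported in $(-\frac12,\frac12)^S$, with $\|\nabla^2\phi\|\le1/2$ and $a=\nabla\phi(0)\ne0$. Give each cube center $z$ an independent uniform sign $\omega_z$. All passengers have $X=[0,1]^S$ and
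$$C(q)=\frac1S\Big(\frac{|q|^2}2+\sum_z\omega_zh^2\phi\Big(\frac{q-z}h\Big)\Big).$$
The Hessian of $SC$ has eigenvalues in $[\frac12,\frac32]$. The map $S\nabla C$ sends each open cube onto itself and fixes all other points. So if $Sp$ lies in an open cube, the response to $p$ lies in that cube and depends only on its sign. Otherwise the response is the projection of $Sp$ onto $X$.

Let $Q_t=Nz_t$, with independent uniform centers $z_t$. With probability at least $1/2$, no price $p$ posted before period $t$ has $Sp$ in the cube of $z=z_t$. In that case $\omega_z$ is still uniform given the history.

The price $\nabla C(z)=(z+\omega_zha)/S$ lies in $[0,1]^S$ and clears the market. As in (3), strong convexity gives regret at least $\frac1{4S}\sum_i\sum_j\theta_{ij}|q(p_j)-z|^2$, where $\theta_{ij}$ is the weight of price $p_j$ for passenger $i$.

If $Sp_j$ is outside the open cube of $z$, then $|q(p_j)-z|\ge h/2$. Otherwise $|q(p_j)-z|\ge\frac23|Sp_j-z-\omega_zha|$, and the mean square of this bound over $\omega_z$ is at least $\frac49h^2|a|^2$. The expected regret of each period is therefore $\Omega(Nh^2)$. For $S=1$, apply the construction with $T=1$ to the first period alone. ∎

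**Corollary 1.** The minimax regret of $\epsilon$-locally private one-way designs is
$$\tilde\Theta\Big(T^{-\min\{1,2/S\}}+(N\epsilon^2)^{-2/(S+3)}\Big).$$

*Proof.* Theorem 4 is the upper bound, and Proposition 1 gives the first term of the lower bound. Let $\alpha$ be the second term. If $T\ge\alpha^{-(S-1)/2}$, Theorem 5 gives $\Omega(\alpha)$. Otherwise $S\ge2$ and $T^{-2/S}\ge\alpha$. ∎

## VI. Comparison with a Trusted Government

Now suppose the government sees exact bids or exact responses, as in [1]. We require *$(\epsilon,\delta)$-joint privacy* [4]. For each $i$, changing the type of $i$ may raise the probability of any event concerning the announcements and the other passengers' offloads, over all periods, by at most a factor $e^\epsilon$ plus $\delta$. This holds whenever the announcements are $(\epsilon,\delta)$-differentially private and each offload depends only on them and the passenger's own type [5, Lemma 9]. In this section passengers are assumed to follow the design, and we make no claim of truthfulness.

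**Theorem 6.** Let $0<\delta\le1/(24N)$ and $\alpha=(N\epsilon)^{-4/(S+3)}$. The minimax regret is $\tilde\Theta(\min\{\sqrt T/(N\epsilon),\alpha\})$ under two-way communication and $\tilde\Theta(T^{-\min\{1,2/S\}}+\alpha)$ under one-way communication.

*Proof. Upper bounds.* We use the following consequence of [31]. Consider $M$ adaptive steps, each of which is $\epsilon_0$-private or adds Gaussian noise with standard deviation equal to its $\ell_2$ sensitivity divided by $\epsilon_0$. If $\epsilon_0=\epsilon/(3\sqrt{M\ln(1/\delta)})$, the composition is $(\epsilon,\delta)$-private.

A query of norm $B$ has sensitivity $2B/N$. Answering at most $\log_2^2N$ queries with Gaussian noise therefore gives, with probability $1-O(1/N)$, an oracle with noise $\sigma=\tilde O(1/(N\epsilon))$. Run the phases of Algorithm 3 with this oracle on the undivided population. The analysis of Theorem 4, without sampling error, gives the one-way bound. With bids, the final table can be computed before the first period, which gives $\tilde O(\alpha)$.

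Alternatively, in each period apply the exponential mechanism [2] to schedules with $S+1$ prices in $[0,1]^S$, all coordinates and weights being multiples of $1/N$. There are $N^{O(1)}$ such schedules, and social cost has sensitivity at most $S+1$. By Lemma 1 and rounding, the best of them has regret $O(1)$. The expected regret of a period is thus $O(\ln N/\epsilon_0)$ with $M=T$, which gives $\bar R(T)=\tilde O(\sqrt T/(N\epsilon))$.

*Lower bounds.* Let $m=\max\{1,\lfloor c_1N\min\{\sqrt T/(N\epsilon),\alpha\}\rfloor\}$. Use instance (11) with $n=m\lfloor N/(2m)\rfloor$ and $\eta=m/(8n)$. If $m>1$, then $\eta\le\alpha$, and for small $c_1$ we have $m<\sqrt k/(12\epsilon)$.

Divide the active passengers into groups of size $m$. Each group independently draws $\mu$ uniformly from $[-1,1]^k$, and its members draw independent bits $b_{ij}$ with means $\mu_j$. Fix a complete cycle and a group $g$. In the period with target $ne_j$, let $f_j$ be the number $\frac2m(n-\sum_{i\notin g}x_i)-1$, clipped to $[-1,1]$. Joint privacy makes $f$ an $(\epsilon,\delta)$-private function of the types in $g$.

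Let $\bar b_j$ be the group's average bit. By (4), the average over groups of $|f_j-\bar b_j|$ is at most $16/(c_0m)$ times the regret of that period. To prove regret $\Omega(m)$ per period, it thus suffices to show that every group has
$$\frac1k\sum_j\mathbb E|f_j-\bar b_j|>\frac16.\tag{12}$$

For $m=1$, privacy directly gives $\mathbb E|f_j-\bar b_j|\ge(1-\delta)/e>1/6$. For $m>1$, suppose (12) fails, and put $Z_i=f\cdot(b_i-\mu)$. Differentiating the likelihood gives
$$\mathbb E\Big[f_j\sum_{i\in g}(b_{ij}-\mu_j)\ \Big|\ \mu\Big]=(1-\mu_j^2)\,\frac{\partial}{\partial\mu_j}\mathbb E[f_j\mid\mu].$$
Integrate by parts and use $\mathbb E\mu_j\bar b_j=1/3$. This yields $\sum_{i\in g}\mathbb EZ_i=2\sum_j\mathbb E\mu_jf_j\ge k/3$.

Let $f'$ be computed with $b_i$ resampled given $\mu$, and put $Z_i'=f'\cdot(b_i-\mu)$. Then $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le\sqrt k$. Since $|Z_i|\le2k$, privacy applied to the positive and negative parts gives
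$$\mathbb EZ_i\le\sinh(\epsilon)\,\mathbb E|Z_i'|+4k\delta\le2\epsilon\sqrt k+4k\delta.$$
Summing over $g$ forces $m\ge\sqrt k/(12\epsilon)$, a contradiction.

This proves the two-way bound, which also applies to one-way designs. It is $\Omega(\alpha)$ when $T\ge\alpha^{-(S-1)/2}$. Combining it with Proposition 1, as in Corollary 1, completes the proof. ∎

## VII. Conclusions

We determined, up to logarithmic factors, the welfare cost of running an offload program for any horizon on one privacy budget. With a trusted government, bids remove the cost of learning but do not improve the long-run rate. With an untrusted government and at least two coupled OD pairs, posted prices are polynomially better than sealed bids in the long run. They attain the best long-run rate of any protocol, truthfully and with one bit per passenger.

The results assume time-invariant costs and privately settled payments. They concern a fixed number of OD pairs, and the constants grow rapidly with that number. Changing populations, and the exact rates for a bounded number of adaptive bidding rounds, remain open.

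## References

[1] L. Niu and A. Clark, "A differentially private incentive design for traffic offload to public transportation," arXiv:1906.01683, 2019.

[2] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[3] Z. Huang and S. Kannan, "The exponential mechanism for social welfare: Private, truthful, and nearly optimal," *FOCS*, 2012.

[4] M. Kearns, M. Pai, A. Roth, and J. Ullman, "Mechanism design in large games: Incentives and privacy," *ITCS*, 2014.

[5] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu, "Private matchings and allocations," *STOC*, 2014; arXiv:1311.2828.

[6] J. Hsu, Z. Huang, A. Roth, and Z. S. Wu, "Jointly private convex programming," *SODA*, 2016.

[7] Z. Huang and X. Zhu, "Near optimal jointly private packing algorithms via dual multiplicative weight update," *SODA*, 2018.

[8] J. Ullman, "Private multiplicative weights beyond linear queries," *PODS*, 2015.

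[9] J. Błasiok, M. Bun, A. Nikolov, and T. Steinke, "Towards instance-optimal private query release," *SODA*, 2019.

[10] A. Roth, A. Slivkins, J. Ullman, and Z. S. Wu, "Multidimensional dynamic pricing for welfare maximization," *EC*, 2017.

[11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM J. Comput.*, 2011.

[12] Y. Dagan and V. Feldman, "Interaction is necessary for distributed learning with privacy or communication constraints," *STOC*, 2020.

[13] C. Butucea, A. Rohde, and L. Steinberger, "Interactive versus noninteractive locally differentially private estimation: Two elbows for the quadratic functional," *Ann. Statist.*, 2023.

[14] A. Smith, A. Thakurta, and J. Upadhyay, "Is interaction necessary for distributed private learning?" *IEEE Symp. Security and Privacy*, 2017.

[15] A. Edmonds, A. Nikolov, and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," *STOC*, 2020.

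[16] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, 1974.

[17] S. Arya, G. D. da Fonseca, and D. M. Mount, "Economical convex coverings and applications," arXiv:2303.08349, 2023.

[18] B. Chazelle and E. Welzl, "Quasi-optimal range searching in spaces of finite VC-dimension," *Discrete Comput. Geom.*, 1989.

[19] S. Muthukrishnan and A. Nikolov, "Optimal private halfspace counting via discrepancy," *STOC*, 2012.

[20] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum, "Differential privacy under continual observation," *STOC*, 2010.

[21] T.-H. H. Chan, E. Shi, and D. Song, "Private and continual release of statistics," *ACM Trans. Inf. Syst. Secur.*, 2011.

[22] R. Bassily and A. Smith, "Local, private, efficient protocols for succinct histograms," *STOC*, 2015.

[23] A. Goldberg, J. Hartline, and A. Wright, "Competitive auctions and digital goods," *SODA*, 2001.

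[24] S. Bubeck and R. Eldan, "The entropic barrier: A simple and optimal universal self-concordant barrier," *COLT*, 2015; arXiv:1412.1587.

[25] J. Duchi, M. Jordan, and M. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, 2018.

[26] L. P. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[27] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," *FOCS*, 2015.

[28] M. Bun, T. Steinke, and J. Ullman, "Make up your mind: The price of online queries in differential privacy," *SODA*, 2017.

[29] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[30] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[31] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.
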